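# Optimal approximation exponents for polytopal design centering with free orientation

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the problem of inscribing a largest scaled, rotated and translated copy of a polytope into a polytope in $\mathbb R^m$, where $m$ is part of the input. For a body given by its vertices we construct deterministic polynomial time methods which approximate the globally maximal scale. Up to logarithmic factors in the number of vertices and inequalities, their ratio is $m^{1/4}$ for a centrally symmetric container given by inequalities, $m^{1/2}$ for a centrally symmetric container given by vertices, and $m$ without symmetry. The exponent $1/2$ also applies if both polytopes are centrally symmetric and given by inequalities.

The exponents $1/4$ and $1$ cannot be lowered unless P = NP, and the exponent $1/2$ cannot be lowered unless NP = ZPP. In the first of the above cases the ratio becomes polylogarithmic if the body or the container has polynomially bounded aspect ratio.

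**Key words:** Design centering, Containment under similarity, Global optimization, Approximation algorithms, Hardness of approximation.

## 1 Introduction

**Design centering with free orientation.** In design centering one looks for the largest member of a family of bodies $B(x)$ that fits into a container $C\subset\mathbb R^m$. A standard example is cutting a gem of given shape from a rough stone ([18]). If the shape $K$ may be scaled, rotated and translated, the problem reads

$$DC:\quad \max_{x=(s,Q,z)}\ s\quad\text{subject to}\quad B(x)=z+sQK\subset C,$$

with $s\ge0$, $Q\in SO(m)$ and $z\in\mathbb R^m$. We denote its optimal value by $s^*(K,C)$.

Stein [22] treats design centering as a general semi-infinite program. For bodies with one parameter dependent constraint he studies the generic regularity of local maximizers, on which the convergence of bilevel methods rests (see also [12]). Such methods solve the lower level globally, but the upper level only locally. Here we ask how close an efficient method can come to the *global* maximum.

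**Polytopal data.** Throughout, $K$ and $C$ are full-dimensional polytopes with rational data, and $m\ge2$. A *V-polytope* is given as the convex hull of finitely many points, and an *H-polytope* by finitely many linear inequalities. The total number of points and inequalities in the input is $N$. A set $C$ is *symmetric* if $C=-C$. An algorithm has *ratio* $\gamma$ if it returns a rational feasible point of $DC$ with $s\ge s^*(K,C)/\gamma$. Running times refer to the bit length of the input.

For an H-polytope $K$ and a V-polytope $C$, even testing feasibility is co-NP-complete ([7]), and we leave this case aside. In the other three cases $DC$ is a linear program for fixed $Q$ ([5]). Thus all of the difficulty lies in the rotation.

**Earlier work.** Containment under similarity is among the problems stated by Gritzmann and Klee [10]. In the plane there are fast exact algorithms ([1, 3]), and in fixed dimension one may search a net of rotations ([16]). Firsching [6] solves three-dimensional instances by global quadratic optimization.

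In variable dimension, the closest positive results are the $O(\sqrt{\log N})$-approximations of the width and the outer radii of a V-polytope ([17, 23]). They correspond to containers which are slabs or round cylinders. Some special linear programs over $SO(m)$ are convex in disguise ([21]), whereas linear programs over orthogonal matrices are NP-hard in general, and hard to approximate ([15]). The reduction in [15] imposes linear equations on the matrix, and it does not give a gap for the scale in $DC$.

For general polytopes we know of no better guarantee than the one obtained by aligning the axes of approximating ellipsoids of $K$ and $C$. This gives the ratio $O(m)$ for symmetric data and $O(m^2)$ otherwise.

*Example 1.* Let $K=\mathrm{conv}\{\pm e_1,\dots,\pm e_m\}$ and $C=[-1,1]^m$. The Löwner and John ellipsoids of both sets are balls, so they single out no rotation. Yet the identity only permits $s=1$, while a normalized Hadamard matrix permits $s=\sqrt m$.

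**Results.** We determine the best possible exponent of $m$ in the following cases. In the last column $\varepsilon>0$ is arbitrary.

| body $K$ | container $C$ | ratio achieved | ratio excluded |
|---|---|---|---|
| V | symmetric H | $O(m^{1/4}\log^2N)$ | $O(m^{1/4-\varepsilon})$, unless P = NP |
| V | symmetric V | $O(m^{1/2}\log N)$ | $O(m^{1/2-\varepsilon})$, unless NP = ZPP |
| symmetric H | symmetric H | $O(m^{1/2}\log N)$ | $O(m^{1/2-\varepsilon})$, unless NP = ZPP |
| V | H or V | $O(m\log N)$ | $O(m^{1-\varepsilon})$, unless P = NP |

In the hard instances $N$ and the bit length are polynomial in $m$, but the aspect ratios are exponentially large. For the first row some such elongation is necessary, since our method has polylogarithmic ratio as soon as one of the two aspect ratios is polynomially bounded.

Section 2 provides a global bound for $DC$ and a construction of orthonormal bases adapted to it. The algorithms are given in Section 3 and the matching lower bounds in Section 4. Section 5 lists some questions which remain open.

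## 2 A global bound and adapted bases

**Symmetrization.** Let $C$ be a symmetric convex body and $K$ a V-polytope. We translate one of the given points of $K$ to the origin and put $K'=\mathrm{conv}(K\cup-K)$, so that

$$K\subset K',\qquad \tfrac12(K-K)\subset K'\subset K-K.\tag{1}$$

From $z+sQK\subset C$ we obtain $sQK'\subset C-C=2C$. Hence replacing $K$ by $K'$ costs at most a factor 2 in the ratio. If both sets are symmetric, the translation may be dropped: for every matrix $T$, the inclusion $z+TK\subset C$ implies $-z+TK\subset C$ and thus $TK\subset C$.

For a symmetric H-polytope $C$ we may therefore assume, after repeating vectors, that

$$K=\mathrm{conv}\{\pm v_1,\dots,\pm v_N\},\qquad C=\{y\mid |\langle a_i,y\rangle|\le1,\ 1\le i\le N\},$$

where both families span $\mathbb R^m$. Then $1/s^*(K,C)$ is the minimum over $SO(m)$ of

$$\rho(Q)=\max_{i,j}|\langle a_i,Qv_j\rangle|.$$

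**A spectral bound.** For $p,q\in\mathbb R^N_+$ put $V(p)=\sum_jp_jv_jv_j^\top$ and $A(q)=\sum_iq_ia_ia_i^\top$. We list the eigenvalues of these two matrices in opposite orders,

$$\alpha_1(p)\ge\dots\ge\alpha_m(p),\qquad \beta_1(q)\le\dots\le\beta_m(q).$$

They are monotone and positively homogeneous in the weights. Let

$$L=\max_{p,q}\ \sum_{k=1}^m\alpha_k(p)\beta_k(q),$$

where $p$ and $q$ range over probability vectors.

**Lemma 1.** *Every orthogonal matrix $Q$ satisfies $\rho(Q)^2\ge L$.*

*Proof.* Let $A$ be a symmetric matrix with eigenvalues $\beta_1\le\dots\le\beta_m$. Expanding in eigenbases gives $\mathrm{tr}(AQV(p)Q^\top)=\sum_{k,l}\pi_{kl}\,\alpha_k(p)\beta_l$ with a doubly stochastic matrix $(\pi_{kl})$. By Birkhoff's theorem and the rearrangement inequality,

$$\mathrm{tr}(AQV(p)Q^\top)\ge\sum_k\alpha_k(p)\beta_k.\tag{2}$$

For $A=A(q)$ the left hand side equals $\sum_{i,j}q_ip_j\langle a_i,Qv_j\rangle^2\le\rho(Q)^2$. □

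**Adapted bases.** The eigenvalues only describe averages over the vertices. The next result turns them into bounds which hold at every vertex. We put $r=\lceil\log_2N\rceil\ge2$ and $\Lambda=4\ln(4N)$.

**Proposition 1.** *Given $I\subset\{1,\dots,m\}$ and rational weights $\xi_k>0$, $k\in I$, one can compute in polynomial time a rational orthonormal basis $f_1,\dots,f_m$ and probability vectors $p$ and $p^{[k]}$, $k\notin I$, such that for all $j$*

$$\langle v_j,f_k\rangle^2\le4\Lambda\,\alpha_k(p^{[k]}),\qquad k\notin I,\tag{3}$$

$$\sum_{k\in I}\xi_k\langle v_j,f_k\rangle^2\le4r\Lambda\sum_{k\in I}\xi_k\,\alpha_k(p).\tag{4}$$

The essential feature of (4) is that one vector $p$ serves for all $k\in I$. The proof combines the semidefinite rounding of [17] with the greedy load balancing of [2]. We need two lemmas. The first is Hoeffding's inequality, derandomized by conditional expectations.

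**Lemma 2 (cf. [20]).** *For $c_1,\dots,c_R\in\mathbb Q^k$ one can compute in polynomial time a vector $\sigma\in\{\pm1\}^k$ with $\langle c_j,\sigma\rangle^2\le2\ln(4R)\,\|c_j\|_2^2$ for all $j$.*

**Lemma 3.** *Let $y_1,\dots,y_N\in\mathbb Q^k$ span $\mathbb R^k$, and let $\ell\in\mathbb Q^N_+$. One can compute in polynomial time a rational unit vector $f$ and a nonzero $\delta\in\mathbb Q_+^N$ such that, with $w_j=(\ell_j+\delta_j)^{r-1}$,*

$$\langle y_j,f\rangle^2\le\Lambda\delta_j\ \text{ for all }j,\qquad \sum_jw_j\delta_j\le2\lambda_{\min}\Big(\sum_jw_jy_jy_j^\top\Big).$$

*Proof.* On the set of positive semidefinite matrices $X$ of trace one we minimize the convex function

$$F(X)=\frac1r\sum_j(\ell_j+\delta_j)^r,\qquad \delta_j=y_j^\top Xy_j.$$

Its gradient is $W=\sum_jw_jy_jy_j^\top$. At a minimizer the first order condition reads $\sum_jw_j\delta_j=\mathrm{tr}(WX)=\lambda_{\min}(W)$.

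Write $X=\sum_i\mu_iu_iu_i^\top$ with orthonormal $u_i$. For all signs $\sigma_i$, the vector $f=\sum_i\sigma_i\sqrt{\mu_i}\,u_i$ has length one. The vector $c_j=(\sqrt{\mu_i}\langle y_j,u_i\rangle)_i$ has squared length $\delta_j$, and $\langle y_j,f\rangle=\langle c_j,\sigma\rangle$. In exact arithmetic, Lemma 2 thus gives both inequalities with a factor 2 to spare.

This factor absorbs the rounding errors. Put $\omega=\lambda_{\min}(\sum_jy_jy_j^\top)>0$. Every feasible $X$ has $\sum_j\delta_j\ge\omega$, and hence $\mathrm{tr}(WX)\ge(\omega/N)^r$. It therefore suffices to reach

$$\mathrm{tr}(WX)-\lambda_{\min}(W)\le\tfrac12(\omega/N)^r.$$

The gradient of $F$ has a Lipschitz constant of polynomial bit length, so this holds once $F$ is minimized to polynomially many digits. That can be done in polynomial time ([11]). We may also arrange that $\lambda_{\min}(X)\ge\theta$ for some $\theta>0$ of polynomial bit length. Then $\delta_j\ge\theta\|y_j\|_2^2$, so polynomially many digits suffice in the decomposition of $X$ and in the approximation of $f$ by a rational unit vector. □

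*Proof of Proposition 1.* We choose $f_m,f_{m-1},\dots,f_1$ in this order. The vector $f_k$ is taken from the $k$-dimensional space $H_k=\{f_{k+1},\dots,f_m\}^\perp$, by applying Lemma 3 to the orthogonal projections $y_j$ of the $v_j$ onto $H_k$. The Courant–Fischer theorem gives, on $H_k$,

$$\lambda_{\min}\Big(\sum_jw_jy_jy_j^\top\Big)\le\alpha_k(w).\tag{5}$$

We also use that Hölder's inequality and $N^{1/r}\le2$ imply

$$\sum_j\delta_j^{r-1}\le2\|\delta\|_r^{r-1}\quad\text{for all }\delta\in\mathbb R_+^N.\tag{6}$$

For $k\notin I$ we apply Lemma 3 with $\ell=0$ and put $p^{[k]}=w/\|w\|_1$. Then (5) and (6) yield

$$\|\delta\|_r^r\le2\alpha_k(w)\le4\|\delta\|_r^{r-1}\alpha_k(p^{[k]}).$$

Thus $\delta_j\le4\alpha_k(p^{[k]})$ for all $j$, which proves (3).

For the steps $k\in I$ we maintain a load vector $\ell$, initially zero. We apply Lemma 3 with $\ell/\xi_k$ in place of $\ell$ and pass to the new load $\ell'=\ell+\xi_k\delta$. The weights in Lemma 3 are proportional to $w'_j=(\ell'_j)^{r-1}$. By convexity and (5),

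$$\|\ell'\|_r^r-\|\ell\|_r^r\le r\,\xi_k\sum_jw_j'\delta_j\le2r\,\xi_k\,\alpha_k(w').$$

Let $\bar\ell$ be the final load, $\bar w_j=\bar\ell_j^{\,r-1}$ and $p=\bar w/\|\bar w\|_1$. (For $I=\emptyset$ take any $p$.) Loads never decrease, so $\alpha_k(w')\le\alpha_k(\bar w)$ in each step. Summing over $k\in I$ and using (6), we find

$$\|\bar\ell\|_r\le4r\sum_{k\in I}\xi_k\alpha_k(p).$$

The left hand side of (4) is at most $\Lambda\bar\ell_j$, so (4) follows.

Finally, a rational orthonormal basis of $H_{k-1}$ arises from one of $H_k$ by a Householder reflection. The precision needed in Lemma 3 depends on the data only through a lower bound for $\omega$ and upper bounds for their magnitude. These bounds can be chosen independently of $k$. Hence bit lengths grow only additively over the $m$ steps. □

## 3 Approximation methods

The *aspect ratio* $\kappa(K)$ of a convex body is its diameter divided by its minimal width.

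**Theorem 1.** *For V-polytopes $K$ and symmetric H-polytopes $C$ there is a deterministic polynomial time algorithm for DC with ratio $O(m^{1/4}\log^2N)$. With $\kappa=\min\{\kappa(K),\kappa(C)\}$, its ratio is also $O\big((\log2\kappa)^{1/4}\log^{5/2}N\big)$.*

**The method.** We use the setting of Section 2 and look for $Q$ in the form $\sum_k\sigma_kg_kf_k^\top$, with signs $\sigma_k$ and orthonormal bases $(f_k)$ and $(g_k)$. Lemma 2, applied to the $N^2$ vectors $c_{ij}=(\langle a_i,g_k\rangle\langle v_j,f_k\rangle)_k$, provides signs with

$$\rho(Q)^2\le O(\log N)\,\max_{i,j}\sum_k\langle a_i,g_k\rangle^2\langle v_j,f_k\rangle^2.\tag{7}$$

Reversing $\sigma_1$ changes $\langle c_{ij},\sigma\rangle$ by at most $2\|c_{ij}\|_2$, so we may also require $\det Q=1$.

In each summand of (7), one factor will be bounded individually by (3), and the other one in aggregate by (4). Which factor plays which role is decided for each $k$ by a balancing rule. Put

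$$\bar\alpha_k=\max_p\alpha_k(p),\qquad\bar\beta_k=\max_q\beta_k(q),\qquad S=\sum_k\bar\alpha_k\bar\beta_k,$$

where $p$ and $q$ range over probability vectors. The method does not compute these maxima, but maintains lower estimates $\hat\alpha_k$ and $\hat\beta_k$.

*Step 0.* With the uniform probability vector $u$, choose powers of two with $\hat\alpha_k\le\alpha_k(u)\le2\hat\alpha_k$ and $\hat\beta_k\le\beta_k(u)\le2\hat\beta_k$.

*Step 1.* Put $\Phi_k=\Psi_k=0$ for all $k$, and perform the following rounds for $\nu=1,\dots,m$.

(a) Choose $I_\nu$ such that $\Phi_k\le\Psi_k+1$ for $k\in I_\nu$, and $\Psi_k\le\Phi_k+1$ for $k\notin I_\nu$.

(b) Apply Proposition 1 to the $v_j$, with index set $I_\nu$ and weights $\hat\beta_k$. This gives a basis $(f_k)$ and a vector $p^\nu$ as in (4). Apply it also to the $a_i$, with the numbering reversed so that $\beta_k$ takes the place of $\alpha_k$, using the complement of $I_\nu$ and weights $\hat\alpha_k$. This gives $(g_k)$ and $q^\nu$.

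(c) If any probability vector returned in (b), including those in (3), satisfies $\alpha_k(\cdot)>2\hat\alpha_k$ or $\beta_k(\cdot)>2\hat\beta_k$, respectively, for some $k$, double that estimate and restart Step 1.

(d) Form a rotation $Q^\nu$ satisfying (7). For all $k$, add $\varphi_k^\nu=\alpha_k(p^\nu)/(2\hat\alpha_k)$ to $\Phi_k$, and add $\psi_k^\nu=\beta_k(q^\nu)/(2\hat\beta_k)$ to $\Psi_k$.

*Step 2.* Return the rotation $Q=Q^\nu$ with the smallest value of $\rho$, together with $s=1/\rho(Q)$.

The estimates always satisfy $\hat\alpha_k\le\bar\alpha_k$ and $\hat\beta_k\le\bar\beta_k$. Since $\bar\alpha_k\le N\alpha_k(u)$ and $\bar\beta_k\le N\beta_k(u)$, there are at most $2m\log_2(2N)$ restarts. The tests in (c) amount to computing the inertia of rational matrices, and the slack in (a) permits approximate eigenvalues. Hence the method runs in polynomial time.

**Lemma 4.** *We have $S\le mL$, and also $S=O(\log(\kappa N)\log N)\,L$.*

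*Proof.* Each product $\bar\alpha_k\bar\beta_k$ is at most $L$, which gives the first bound.

Let $R_0$ and $r_0$ be the circumradius and the inradius of the symmetrized body. Then $\bar\alpha_1\le R_0^2$ and $\bar\alpha_m\ge\alpha_m(u)\ge r_0^2/N$. By (1), $R_0/r_0$ is at most twice the aspect ratio $\kappa(K)$ of the original body. Thus $\{1,\dots,m\}$ splits into $O(\log(\kappa(K)N))$ intervals, on each of which the nonincreasing sequence $\bar\alpha_k$ varies by at most a factor 2.

Let $k$ lie in such an interval, with last element $k'$. Choose $p$ attaining $\bar\alpha_{k'}$ and $q$ attaining $\bar\beta_k$. For $k\le l\le k'$ we have $\alpha_l(p)\ge\bar\alpha_k/2$ and $\beta_l(q)\ge\bar\beta_k$, so that

$$\bar\alpha_k\bar\beta_k\le\frac{2L}{k'-k+1}.$$

Each interval therefore contributes at most $2(1+\ln m)L$ to $S$.

The same argument applies with the two families interchanged, because $\mathrm{conv}\{\pm a_i\}$ is the polar $C^\circ$, and $\kappa(C^\circ)=\kappa(C)$. □

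**Lemma 5.** *The returned rotation satisfies $\rho(Q)^2=O(\log^4N)\sqrt{SL}$.*

*Proof.* Consider the last pass through Step 1. During this pass the estimates are constant, and all $\varphi_k^\nu$, $\psi_k^\nu$ lie in $[0,1]$. Put $\mu_k=\hat\alpha_k\hat\beta_k$, so that $\sum_k\mu_k\le S$.

For $k\in I_\nu$, (3) and the test (c) give $\langle a_i,g_k\rangle^2\le8\Lambda\hat\beta_k$. With (4) we obtain

$$\sum_{k\in I_\nu}\langle a_i,g_k\rangle^2\langle v_j,f_k\rangle^2\le32r\Lambda^2\sum_{k\in I_\nu}\hat\beta_k\alpha_k(p^\nu)=64r\Lambda^2\sum_{k\in I_\nu}\mu_k\varphi^\nu_k.$$

The indices $k\notin I_\nu$ are treated symmetrically. By (7),

$$\rho(Q^\nu)^2=O(\log^4N)\,c_\nu,\qquad c_\nu=\sum_{k\in I_\nu}\mu_k\varphi_k^\nu+\sum_{k\notin I_\nu}\mu_k\psi_k^\nu.$$

From now on $\Phi_k$ and $\Psi_k$ denote the final values. For fixed $k$, the sum of $\varphi_k^\nu$ over the rounds with $k\in I_\nu$ is at most $\Phi_k$. By rule (a) in the last such round, it is also at most $\Psi_k+2$. Analogous bounds hold for the sum of $\psi_k^\nu$ over the other rounds. Consequently,

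$$\sum_\nu c_\nu\le\sum_k\mu_k\big(2\sqrt{\Phi_k\Psi_k}+4\big)\le2\sqrt S\,\Big(\sum_k\mu_k\Phi_k\Psi_k\Big)^{1/2}+4S.$$

By the definition of $L$,

$$\sum_k\mu_k\Phi_k\Psi_k=\frac14\sum_{\nu,\nu'}\sum_k\alpha_k(p^\nu)\beta_k(q^{\nu'})\le\frac{m^2L}4.$$

Thus $\min_\nu c_\nu\le\sqrt{SL}+4S/m\le5\sqrt{SL}$, where we used $S\le mL$. □

*Proof of Theorem 1.* By Lemmas 1 and 5 the ratio is $O((S/L)^{1/4}\log^2N)$. Both assertions now follow from Lemma 4. □

**Other containers.** In the remaining cases one application of Proposition 1 suffices.

**Theorem 2.** *There are deterministic polynomial time algorithms for DC with ratio*

*(i) $O(m^{1/2}\log N)$, if $K$ is a V-polytope and $C$ is a symmetric V-polytope, or if $K$ and $C$ are symmetric H-polytopes,*

*(ii) $O(m\log N)$, if $K$ is a V-polytope and $C$ is an H-polytope or a V-polytope.*

*Proof.* Let $K$ be a V-polytope. We first show that the ratio $O(\log N)$ is achievable for an ellipsoidal container $E=\{y\mid y^\top Ay\le1\}$. We may assume that $K$ is symmetric.

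Let $\beta_1\le\dots\le\beta_m$ be the eigenvalues of $A$. Approximate diagonalization yields a rational orthonormal basis $(g_k)$ and rational numbers $0<\xi_k\le2\beta_k$ with $A\preceq\sum_k\xi_kg_kg_k^\top$. Apply Proposition 1 with $I=\{1,\dots,m\}$, and let $Q=\sum_k\pm g_kf_k^\top$ have determinant one. Then

$$\max_j\,(Qv_j)^\top A\,Qv_j\le8r\Lambda\sum_k\alpha_k(p)\beta_k.$$

By (2), no rotation makes the left hand side smaller than $\sum_k\alpha_k(p)\beta_k$. This gives the ratio $O(\sqrt{r\Lambda})=O(\log N)$.

By the algorithmic versions of John's theorem ([11, 13, 14]), one can compute in polynomial time $z_0$ and $E$ with $z_0+E\subset C\subset z_0+\gamma E$. Here $\gamma=2m$ for H- and V-polytopes, and $\gamma=2\sqrt m$ for symmetric V-polytopes. Since $s^*(K,E)\ge s^*(K,C)/\gamma$, the assertions for V-polytopes $K$ follow.

For symmetric H-polytopes, $sQK\subset C$ is equivalent to $sQ^\top C^\circ\subset K^\circ$, and both polars are symmetric V-polytopes. □

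## 4 Optimality of the exponents

**Theorem 3.** *Let $\varepsilon>0$. There is no polynomial time algorithm for DC with ratio*

*(i) $O(m^{1/4-\varepsilon})$ for symmetric V-polytopes $K$ and symmetric H-polytopes $C$, unless P = NP,*

*(ii) $O(m^{1/2-\varepsilon})$ for pairs of symmetric V-polytopes, or for pairs of symmetric H-polytopes, unless NP = ZPP,*

*(iii) $O(m^{1-\varepsilon})$ for V-polytopes $K$ and H-polytopes $C$, or for pairs of V-polytopes, or for pairs of H-polytopes, unless P = NP.*

*These statements remain true for instances in which $N$ is bounded by a polynomial in $m$.*

We first reduce the theorem to a question about matrices whose diagonal entries are close to $\pm1$. Then we give one construction for each exponent.

**Encodings.** Let $G\in\{0,1\}^{h\times n}$ have exactly four ones in each row. We call $G$ *solvable* if $G\eta=0$ for some $\eta\in\{\pm1\}^n$.

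Solvability is NP-complete. Indeed, one-in-three satisfiability without negations ([8]) reduces to it if each clause is written as $\eta_a+\eta_b+\eta_c+\eta_0=0$, with one common new variable $\eta_0$. Systems of this type also underlie the hardness results for discrepancy in [4]. By repeating rows we assume that $h$ is a power of two.

A square matrix $T$ is called *admissible* if $3/4\le|T_{kk}|\le1$ for all $k$. Its other entries are arbitrary. A pair of polytopes $(K,C)$ in $\mathbb R^m$ is an *encoding of $G$ with gap $\gamma\le m$* if it has the following two properties.

(E1) If $G$ is solvable, then $DK\subset C$ for some diagonal matrix $D\in SO(m)$.

(E2) If $G$ is not solvable and $z+sTK\subset C$ with $s\ge0$ and admissible $T$, then $s\le1/\gamma$.

For symmetric pairs it suffices to check (E2) with $z=0$. In this case $(C^\circ,K^\circ)$ is an encoding with the same gap, since transposition preserves admissibility.

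**Lemma 6.** *Given polytopes $K$ and $C$, one can compute in polynomial time a positive diagonal matrix $\Delta$ with the following property. If $(K,C)$ is an encoding of $G$ with gap $\gamma$, then $s^*(\Delta K,\Delta C)\ge1$ for solvable $G$, and $s^*(\Delta K,\Delta C)\le1/\gamma$ otherwise. The first conclusion uses only (E1).*

*Proof.* By linear programming we find $\theta,\Theta>0$ with $\theta e_l\in K-K$ for all $l$ and $C-C\subset[-\Theta,\Theta]^m$. Put

$$R=\lceil m\Theta/\theta\rceil,\qquad M=4mR,\qquad\Delta=\mathrm{diag}(M,M^2,\dots,M^m).$$

The first conclusion holds because $D$ commutes with $\Delta$.

Suppose that $z+sQ\Delta K\subset\Delta C$ with an orthogonal matrix $Q$ and $s>1/\gamma\ge1/m$. Then $T=\Delta^{-1}Q\Delta$ satisfies $\Delta^{-1}z+sTK\subset C$. This implies $sT(K-K)\subset C-C$, and hence $|T_{kl}|\le R$. Since $T_{kl}=M^{l-k}Q_{kl}$, we get $|Q_{kl}|\le1/(4m)$ for $l>k$.

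Split $Q$ into four blocks after its $k$-th row and column. By orthogonality the two off-diagonal blocks have the same squared Frobenius norm, which is thus at most $1/16$. Using the splittings at $k-1$ and at $k$, we obtain $1-Q_{kk}^2\le1/8$. As $T_{kk}=Q_{kk}$, the matrix $T$ is admissible, and (E2) shows that $G$ is solvable. □

In the next two constructions $\mathbb R^m$ consists of an even number of blocks $\mathbb R^n$. For $b\in\mathbb R^n$, let $D(b)$ be the diagonal matrix with diagonal $b$ in each block. Then $D(\eta)\in SO(m)$ for all $\eta\in\{\pm1\}^n$.

Let $G$ be unsolvable, let $T$ be admissible, and let $d\in\mathbb R^n$ be the diagonal of $T$ in any one block. Then

$$|\langle g,d\rangle|\ge1\quad\text{for some row }g\text{ of }G.\tag{8}$$

To see this, let $\eta$ be the sign vector of $d$. For some row $g$, the number $\langle g,\eta\rangle$ is a nonzero even integer, while $|\langle g,d-\eta\rangle|\le1$.

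We also need containers given by vertices. Let $b^1,\dots,b^n$ be the columns of the orthogonal projector onto $\ker G$. They are rational, lie in $\ker G$, and satisfy $\|b^l\|_\infty\le1$. For $K=\mathrm{conv}\{\pm v\mid v\in\mathcal V\}$ put

$$\widehat C(K)=n\cdot\mathrm{conv}\{\pm D(b^l)v,\ \pm e_k\mid v\in\mathcal V,\ 1\le l\le n,\ 1\le k\le m\}.$$

A solution $\eta$ satisfies $\eta=\sum_l\eta_lb^l$, so that $D(\eta)K\subset\widehat C(K)$. Hence the pair $(K,\widehat C(K))$ always has property (E1).

**The exponent 1/4.** Containment tests every vertex against every inequality. We use vectors with almost disjoint supports, so that only matching pairs matter. The supports are graphs of polynomials over a finite field, as in the designs of [19].

**Proposition 2.** *Let $q\ge16h$ be a power of two and $m=2q^2n$. In time polynomial in $m$ one can construct a symmetric V-polytope $K$ and a symmetric H-polytope $C$ which encode $G$ with gap $\gamma=\frac1{20}\sqrt{q/h}$. Moreover, $(K,\widehat C(K))$ encodes $G$ with gap $\gamma/n$.*

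*Proof.* Let $\mathbb F=\{\xi_1,\dots,\xi_q,\zeta_1,\dots,\zeta_q\}$ be the field with $2q$ elements. We index the blocks by the pairs $(t,c)\in\{1,\dots,q\}\times\mathbb F$.

Let $\Omega$ be the set of triples $(g,\sigma,u)$, where $g$ is one of the $h$ rows of $G$, $\sigma=\pm1$, and $u\in\mathbb R^n$ has entries $\pm1$ on the support of $g$ and zeros elsewhere. Since $|\Omega|=32h$ divides $2q$, there is a map $\pi:\mathbb F\to\Omega$ with fibres of equal size.

For each polynomial $P$ over $\mathbb F$ of degree at most five put

$$c_t=P(\xi_t),\qquad(g_t,\sigma_t,u_t)=\pi(P(\zeta_t)),\qquad1\le t\le q.$$

Let $v_P$ equal $u_t$ in the block $(t,c_t)$, and let $a_P$ equal $\sigma_tu_t$ there. Both vectors vanish outside these $q$ blocks. Define

$$K=\mathrm{conv}\{\pm v_P,\pm e_k\},\qquad C=\{y\mid|\langle a_P,y\rangle|\le20,\ |y_k|\le20\ \text{ for all }P,k\}.$$

Let $b\in\ker G$ with $\|b\|_\infty\le1$. Then

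$$\langle a_P,D(b)v_P\rangle=\sum_t\sigma_t\langle g_t,b\rangle=0.$$

Two different polynomials $P,P'$ share at most five blocks. Each shared block contributes at most 4, so $|\langle a_P,D(b)v_{P'}\rangle|\le20$. All pairings which involve a coordinate vector are at most 1 in modulus. Thus $D(b)K\subset C$. This proves (E1) as well as $\widehat C(K)\subset nC$, and it only remains to show (E2) for $(K,C)$.

Let $G$ be unsolvable and $T$ admissible. Denote the diagonal of $T$ in the block $(t,c)$ by $d(t,c)$. We choose $P$ uniformly at random and consider

$$Y=\langle a_P,Tv_P\rangle=\sum_{t,t'}\sigma_t\,u_t^\top T_{(t,c_t),(t',c_{t'})}u_{t'},\qquad Z=\sum_t\sigma_t\langle g_t,d(t,c_t)\rangle.$$

The values of $P$ at any six distinct points are independent and uniform. Hence the tuples $(c_t,g_t,\sigma_t,u_t)$ are uniform on $\mathbb F\times\Omega$, and any three of them are independent. Each term of $YZ$ and of $Z^2$ involves at most three tuples, so we may compute the expectations of $YZ$ and $Z^2$ as if all tuples were independent.

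In that model, averaging $Y$ over the signs in the $u_t$ removes all off-diagonal entries of $T$ and leaves $Z$. Therefore

$$\mathbb E\,YZ=\mathbb E\,Z^2=\sum_t\mathbb E\,\langle g_t,d(t,c_t)\rangle^2\ge\frac qh,$$

where the last step uses (8). The Cauchy–Schwarz inequality now gives $\mathbb E\,Y^2\ge q/h$. Thus $|\langle a_P,Tv_P\rangle|\ge\sqrt{q/h}$ for some $P$, and $sTK\subset C$ forces $s\le1/\gamma$. □

**The exponent 1/2.** A V-polytope may have exponentially many facets, so here the separating vectors can be chosen depending on $T$. For the body we take a random polytope in the spirit of Gluskin [9]. Below, $\circ$ denotes the componentwise product.

**Proposition 3.** *Let $m=Jn$ with even $J$. Let $v_j$, $1\le j\le m^5$, be independent and uniform in $\{\pm1\}^m$, and put $K=\mathrm{conv}\{\pm v_j,\pm e_k\}$. If $m$ exceeds an absolute constant, then with probability at least $1/2$ the pair $(K,\widehat C(K))$ encodes $G$ with gap $\sqrt m/(8n^2\sqrt{\ln m})$.*

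*Proof.* Put $\tau=6\sqrt{m\ln m}$. For $y\in\{0,\pm1\}^m$ we define a graph $\Gamma_y$ on the indices $j$, by joining $j\ne j'$ whenever

$$|\langle y\circ v_j,D(b^l)v_{j'}\rangle|>\tau\quad\text{for some }l.$$

We claim that with probability at least $1/2$ both of the following hold.

(R1) All off-diagonal entries of $m^{-5}\sum_jv_jv_j^\top$ have modulus at most $m^{-2}$.

(R2) Each graph $\Gamma_y$ has at most $2m$ nonisolated vertices.

By Hoeffding's inequality, (R1) fails with probability at most $2m^2e^{-m/2}$. By the same inequality, a given pair is an edge of a given $\Gamma_y$ with probability at most $2nm^{-18}\le m^{-17}$. This event depends only on $v_j\circ v_{j'}$, and along the edges of a fixed forest these products are independent.

A graph with more than $2m$ nonisolated vertices contains a forest with $m$ edges. There are at most $m^{10m}$ such forests and $3^m$ vectors $y$. Hence (R2) fails with probability at most $(3m^{-7})^m$, and the claim follows.

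Assume (R1) and (R2). Let $G$ be unsolvable, and let $sTK\subset\widehat C(K)$ with admissible $T$. By (8) we can choose a signed row of $G$ in each block, such that the resulting vector $y$ satisfies $\sum_ky_kT_{kk}\ge J$. Since $e_l\in K$ and $\widehat C(K)\subset[-n,n]^m$, we have $s|T_{kl}|\le n$. Together with (R1) this gives

$$m^{-5}\sum_j\langle y\circ v_j,sTv_j\rangle\ge sJ-n.\tag{9}$$

On the other hand, $\langle y\circ v_j,D(b^l)v_j\rangle=0$, because $b^l\in\ker G$. If $j$ is isolated in $\Gamma_y$, the function $\langle y\circ v_j,\cdot\rangle$ is therefore at most $n\tau$ on $\widehat C(K)$. For all other $j$ it is at most $nm$.

By (R2), the left hand side of (9) is thus at most $n(\tau+1)$. We conclude that

$$s\le\frac{n(\tau+2)}J\le\frac{8n^2\sqrt{\ln m}}{\sqrt m},$$

which is (E2). □

**The exponent 1.** Without symmetry, a misfit can be compensated by a translation. We let many copies of one encoding compete for the room which such translations require. For a symmetric polytope $P\subset\mathbb R^{m_0}$ put

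$$P^{[J]}=\Big\{(y_1,\theta_1,\dots,y_J,\theta_J)\ \Big|\ y_i\in\theta_iP,\ \theta_i\ge0,\ \sum_i\theta_i\le1\Big\}\subset\mathbb R^{J(m_0+1)}.$$

This is the convex hull of the origin and of one copy of $P\times\{1\}$ in each of the $J$ blocks. Thus a description of $P$ by points or by inequalities yields one of the same type for $P^{[J]}$.

**Proposition 4.** *If the symmetric pair $(K,C)$ encodes $G$ with gap 2, then $(K^{[J]},C^{[J]})$ encodes $G$ with gap $J$.*

*Proof.* For (E1) we use the matrix $\mathrm{diag}(D,1,\dots,D,1)$.

Let $G$ be unsolvable, and let $z+sTK^{[J]}\subset C^{[J]}$ with admissible $T$. As $0\in K^{[J]}$, we have $z\in C^{[J]}$. Hence some block $(y,\theta)$ of $z$ has $\theta\le1/J$. We write the corresponding diagonal block of $T$ as

$$\begin{pmatrix}T_0&b\\c^\top&t\end{pmatrix},$$

where $T_0$ is admissible and $|t|\le1$. For $v\in K$, the two points $(\pm v,1)$ in this block give

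$$y+sb\pm sT_0v\in(\theta+st\pm s\langle c,v\rangle)\,C,$$

and both factors on the right are nonnegative. Subtracting and using the symmetry of $C$, we find

$$sT_0K\subset(\theta+st)\,C\subset(1/J+s)\,C.$$

Property (E2) of $(K,C)$ yields $s/(1/J+s)\le1/2$, that is, $s\le1/J$. □

*Proof of Theorem 3.* For (i) we use Proposition 2. For (ii) we use Proposition 3 and the polar pair.

For (iii) we take for $q$ the smallest power of two with $q\ge1600hn^2$. Proposition 2 then provides the symmetric encodings $(K,C)$, $(K,\widehat C(K))$ and $(\widehat C(K)^\circ,K^\circ)$. They have gap 2 and size polynomial in $nh$, and they cover the three types of description. We apply Proposition 4 to each of them.

In all cases the size of the encoding is polynomial in $m$, and its gap satisfies

$$\gamma\ge\frac{m^e}{(2nh)^{c}\sqrt{\ln m}}.$$

Here $c$ is an absolute constant, and $e=1/4$, $1/2$ and $1$, respectively. Suppose that an algorithm has ratio $O(m^{e-\varepsilon})$. We choose the free parameter $q$ or $J$ of the order of a sufficiently high fixed power of $nh$, so that $\gamma$ exceeds this ratio. On the instance from Lemma 6, the algorithm then returns $s>1/\gamma$ exactly if $G$ is solvable. In the cases (i) and (iii) this implies P = NP.

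In case (ii), property (E1) holds for every random choice. Hence solvable matrices are always accepted, and unsolvable ones are rejected with probability at least $1/2$. This gives NP $\subset$ coRP, and therefore NP = ZPP. □

## 5 Final remarks

The gaps in Theorem 3 are stable under perturbations. Suppose that $K$ and $C$ are replaced by convex bodies which contain them and lie in translates of $2K$ and $2C$, respectively. Then $s^*$ changes by at most a factor 2. In particular, the gaps do not depend on degenerate contacts of the kind which genericity results like those in [12, 22] exclude.

In Proposition 2 the number $R$ from Lemma 6 can be taken of order $m$, so that the resulting instances have $\log\kappa=O(m\log m)$. Consequently, unless P = NP, the exponent $1/4$ of $\log2\kappa$ in Theorem 1 cannot be lowered either, even at the price of a higher power of $\log N$.

For two H-polytopes without symmetry we have not determined the exponent. It is at least 1 unless P = NP, by Theorem 3(iii), and ellipsoidal approximation shows that it is at most 2. We also leave open whether Theorem 3(ii) holds under the weaker assumption P $\ne$ NP, and which powers of $\log N$ are needed in Theorems 1 and 2.

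## References

1. P.K. Agarwal, N. Amenta, M. Sharir, *Largest placement of one convex polygon inside another,* Discrete and Computational Geometry, Vol. 19 (1998), 95-104.
2. B. Awerbuch, Y. Azar, E.F. Grove, M.-Y. Kao, P. Krishnan, J.S. Vitter, *Load balancing in the $L_p$ norm,* in: Proceedings of FOCS 1995, 383-391.
3. T.M. Chan, I.M. Hair, *Convex polygon containment: improving quadratic to near linear time,* arXiv:2403.13292, 2024.
4. M. Charikar, A. Newman, A. Nikolov, *Tight hardness results for minimizing discrepancy,* in: Proceedings of SODA 2011, 1607-1614.
5. B.C. Eaves, R.M. Freund, *Optimal scaling of balls and polyhedra,* Mathematical Programming, Vol. 23 (1982), 138-147.
6. M. Firsching, *Computing maximal copies of polytopes contained in a polytope,* arXiv:1407.0683, 2014.
7. R.M. Freund, J.B. Orlin, *On the complexity of four polyhedral set containment problems,* Mathematical Programming, Vol. 33 (1985), 139-145.
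8. M.R. Garey, D.S. Johnson, *Computers and Intractability,* Freeman, San Francisco, 1979.
9. E.D. Gluskin, *Diameter of the Minkowski compactum is approximately equal to $n$,* Functional Analysis and Its Applications, Vol. 15 (1981), 57-58.
10. P. Gritzmann, V. Klee, *On the complexity of some basic problems in computational convexity. I. Containment problems,* Discrete Mathematics, Vol. 136 (1994), 129-174.
11. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization,* Springer, Berlin, 1988.
12. H. Günzel, H.Th. Jongen, O. Stein, *Generalized semi-infinite programming: on generic local minimizers,* Journal of Global Optimization, Vol. 42 (2008), 413-421.
13. L.G. Khachiyan, *Rounding of polytopes in the real number model of computation,* Mathematics of Operations Research, Vol. 21 (1996), 307-320.
14. L.G. Khachiyan, M.J. Todd, *On the complexity of approximating the maximal inscribed ellipsoid for a polytope,* Mathematical Programming, Vol. 61 (1993), 137-159.
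15. Z. Lai, L.-H. Lim, T. Tang, *Stiefel optimization is NP-hard,* arXiv:2507.02839, 2025.
16. J.A. Messina, P. Soberón, *Isometric and affine copies of a set in volumetric Helly results,* arXiv:2010.04135, 2020.
17. A. Nemirovski, C. Roos, T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center,* Mathematical Programming, Vol. 86 (1999), 463-473.
18. V.H. Nguyen, J.J. Strodiot, *Computing a global optimal solution to a design centering problem,* Mathematical Programming, Vol. 53 (1992), 111-123.
19. N. Nisan, A. Wigderson, *Hardness vs randomness,* Journal of Computer and System Sciences, Vol. 49 (1994), 149-167.
20. P. Raghavan, *Probabilistic construction of deterministic algorithms: approximating packing integer programs,* Journal of Computer and System Sciences, Vol. 37 (1988), 130-143.
21. A. Ramachandran, K. Shu, A.L. Wang, *Hidden convexity, optimization, and algorithms on rotation matrices,* arXiv:2304.08596, 2023.
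22. O. Stein, *A semi-infinite approach to design centering,* in: S. Dempe, V. Kalashnikov (eds): Optimization with Multivalued Mappings, Springer, New York, 2006, 209-228.
23. K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang, *Approximating the radii of point sets,* SIAM Journal on Computing, Vol. 36 (2007), 1764-1776.
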